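\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf Switched Robust Control on Lie Groups Using
Non-Integrable Contraction Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent $\mathcal L_\infty$ gain theorem for robust control contraction metrics on Lie groups requires the differential feedback to be a Jacobian. This excludes non-contractible groups such as $SO(3)$. We remove the requirement. On a connected Lie group of dimension $q$, with nominal signals in a compact set, any smooth solution of the same matrix inequalities is realized by hysteresis switching among $2q-r+1$ smooth feedback laws, where $r\ge0$ is the dimension of a closed subgroup preserving the metric. The certified gain, decay rate and transient bound are kept up to a factor arbitrarily close to one. For $q\ge4$ and every $r$, no smaller number of laws keeps all three in general. As a case study, a closed-form certificate gives a tube for a quadrotor that covers all initial attitudes, provided the nominal thrust is bounded below and the disturbances are small enough.
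\end{abstract}

\section{INTRODUCTION}

Contraction methods reduce trajectory tracking to pointwise inequalities on the variational dynamics \cite{LS,MS17}. Robust control contraction metrics (RCCMs) add disturbances to this analysis \cite{MS18}. Zhao et al.\ \cite{Zhao} gave linear matrix inequalities (LMIs) that bound the $\mathcal L_\infty$ gain around all nominal trajectories in Euclidean space. Their controller integrates a differential feedback $K$ along a minimizing geodesic. They assume that almost no time is spent on the cut locus, and note that Dini derivatives \cite{Singh} remove this assumption from the estimate. The feedback can still be discontinuous there, so the estimate provides neither closed-loop solutions nor tolerance to measurement errors. Other realizations maintain a whole curve online \cite{WM,dJL}, as does the sampled-data controller of Wu, Yi and Manchester for undisturbed systems on Lie groups \cite{Wu}.

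Learning-based designs instead compute one smooth feedback offline \cite{Sun,HCD}. Lo, Qian and Liu \cite[Prop.~1]{Lo} extended the gain bound of \cite{Zhao} to Lie groups in this form, with $K$ equal to the Jacobian of the feedback. Their hypotheses imply global convergence under a continuous law, so they are subject to the classical topological obstruction \cite{BB}. Once a single nominal trajectory exists for all time, they can hold only on a contractible group (Proposition~\ref{p:one}). This excludes the quadrotor state space $\R^6\times SO(3)$.

Switching is a standard response to such obstructions, for example through patchy feedbacks \cite{AB,GPT,PT} or synergistic potentials \cite{MT}. We borrow from that literature the ideas of local Lyapunov patches and hysteresis. Its general constructions use a locally finite family of modes, with no bound on their number, and do not address a prescribed disturbance gain. This paper makes three contributions.

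\begin{enumerate}
\item We prove the gain bound of \cite{Lo}, up to a factor $1+\eps$ and for compact nominal data, with any smooth $K$ on any connected Lie group. The LMIs are needed only along minimizing geodesics. The controller has $2q-r+1$ modes, where $r$ counts symmetries of the metric that the dynamics need not share. The closed loop is well posed and, on compact sets, tolerates small continuous measurement errors. For smooth data, \cite[Prop.~1]{Lo} is recovered exactly when $K$ is a Jacobian.
\item We show that $2q-r+1$ is optimal for the full estimate when $q\ge4$. We also give a system on the $q$-torus whose universal gain is at most $2$ with $q+1$ laws and infinite with any $q$ continuous laws of the form used in \cite{Lo}. These worst-case examples have outputs that are nonlinear in the input.
\item We give an explicit certificate of finite radius for a quadrotor with nominal thrust bounded below. Its domain contains every attitude error.
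\end{enumerate}

The count has topological precedents. Farber \cite{Farber} bounded the number of continuous motion planning rules by $2q+1$, Grant \cite{Grant} subtracted the dimension of a freely acting compact group, and Recio-Mitter \cite{RM} showed that insisting on shortest paths can require extra rules. These results involve no dynamics or disturbances.

\textit{Notations:} We write $\langle A\rangle=A+A^\top$, $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis, $\mathbf 1$ for the vector of ones, and $\T^q=\R^q/2\pi\mathbb Z^q$. A complex output stands for two real outputs. Paths are parametrized on $[0,1]$, and geodesics have constant speed. Input signals are measurable and locally bounded.

\section{Problem statement and Preliminaries}

We study the system
\begin{equation}\label{e:sys}
\begin{aligned}
\dot x&=F(x,u,w):=f(x)+B(x)u+B_w(x)w,\\
z&=g(x,u),
\end{aligned}
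\end{equation}
with $x\in\X$, $u\in\R^m$, $w\in\R^p$ and $z\in\R^l$. A nominal trajectory $(x^*,u^*,w^*,z^*)$ is a solution of \eqref{e:sys} on an interval starting at $t=0$. Put $\bar w_t=\sup_{[0,t]}\|w-w^*\|$ and $\bar w=\sup_t\bar w_t$.

\begin{assumption}\label{a:sys}
$\X$ is a connected Lie group of dimension $q\ge1$, and $f,B,B_w,g$ are continuously differentiable. Disturbances take values in a convex set $\W$, possibly $\R^p$. The nominal data $(x^*,u^*,w^*)$ take values in $\X^*\times\U\times\W^*$, where $\X^*\subseteq\X$ is closed and $\U\subset\R^m$, $\W^*\subseteq\W$ are compact.
\end{assumption}

\begin{definition}[\cite{Zhao,Lo}]\label{d:gain}
A controller has universal $\mathcal L_\infty$ gain bound $\alpha$ if there is a function $\beta\ge0$ with $\beta(x,x)=0$ such that
\[
\|z(t)-z^*(t)\|^2\le\alpha^2\bar w_t^2+\beta(x(0),x^*(0))
\]
for all nominal trajectories, initial states, disturbances and times.
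\end{definition}

Definition~\ref{d:gain} does not restrict the nominal data. We treat that case in Corollary~\ref{c:all}.

\subsection{Preliminaries}

Let the columns of $S(x)$ form a left-invariant frame, and write tangent vectors as $\delta x=S(x)v$. In these coordinates the variational system of \eqref{e:sys} is
\begin{equation}\label{e:var}
\begin{aligned}
\dot v&=A(x,u,w)v+E(x)\delta u+E_w(x)\delta w,\\
\delta z&=C(x,u)v+D(x,u)\delta u,
\end{aligned}
\end{equation}
where $B=SE$ and $B_w=SE_w$.

A metric is a smooth symmetric matrix function with $\underline{\mathfrak m}I\preceq\M(x)\preceq\overline{\mathfrak m}I$ for some positive constants. It is comparable to a left-invariant metric and is therefore complete. We write $d$ for its distance and $\E=d^2$. A path $c$ with $c'=S(c)\vartheta$ has energy $\E(c)=\int_0^1\vartheta^\top\M\vartheta\,ds\ge\E(c(1),c(0))$.

Let $\delta u=K(x,u,x^*)v$ be a differential feedback, with $K$ any smooth matrix function. Following \cite{MS17}, define the \emph{lift} of a path $c$ with $c(0)=x^*$ by
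\begin{equation}\label{e:lift}
\nu'=K(c,\nu,x^*)\vartheta,\qquad\nu(0)=u^*.
\end{equation}
We call $K$ \emph{integrable} if $K=\frac{\partial k}{\partial x}S$ for a smooth $k(x,x^*)$ with $k(x,x)=0$. This is the case treated in \cite{Lo}.

For $\rho\in(0,\infty]$, let $P=\{(x,x^*):d(x,x^*)<\rho\}$.

\begin{definition}
An \emph{$N$-mode controller} consists of smooth laws $k_1,\dots,k_N$ that vanish when $x=x^*$, and sets $G_i\subseteq O_i\subseteq P$. The $O_i$ are open, and the $G_i$ are closed in $P$ and cover $P$. The controller starts in a mode $i$ with $(x,x^*)\in G_i$ and applies
\begin{equation}\label{e:ctrl}
u=u^*+k_i(x,x^*,u^*)
\end{equation}
while $(x,x^*)\in O_i$. On reaching $\partial O_i$ it changes to a mode $i^+$, determined by $i$ and $(x,x^*)$, with $(x,x^*)\in G_{i^+}$.
\end{definition}

The index $i$ is the controller's only memory.

\section{Switched Robust Control on Lie Groups}

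We first prove the gain bound. We then determine how many laws it requires, and finally consider implementation errors.

\subsection{Non-integrable RCCMs on Lie groups}

With $\mathcal A=A+EK$, $\mathcal C=C+DK$ and $\dot\M=\partial_F\M$, the LMIs of \cite{Zhao,Lo} can be written as
\begin{gather}
\begin{bmatrix}
\dot\M+\langle\M\mathcal A\rangle+2\lambda\M&\M E_w\\
E_w^\top\M&-\mu I
\end{bmatrix}\preceq0,\label{e:R1}\\
\mathcal C^\top\mathcal C\preceq2\alpha\lambda\M,\qquad\mu\le\alpha.\label{e:R2}
\end{gather}

\begin{definition}
A metric $\M$, a smooth $K$ and constants $\lambda,\mu,\alpha>0$ form a \emph{certificate of radius $\rho$} if the following holds. For every $x^*\in\X^*$, $u^*\in\U$ and minimizing geodesic $\gamma$ from $x^*$ of length less than $\rho$, the lift $\nu$ exists on $[0,1]$, and \eqref{e:R1}--\eqref{e:R2} hold at $(\gamma(s),\nu(s),w)$ for all $s\in[0,1]$ and $w\in\W$.
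\end{definition}

Certificates of infinite radius exist on every compact connected group. Take $\dot x=S(x)(u+w)$ and $z=u$, with $S$ orthonormal for a bi-invariant metric. Then $A=-\operatorname{ad}_{u+w}$ is skew-symmetric, so $\M=I$, $K=-I$, $\lambda=\frac12$ and $\mu=\alpha=1$ satisfy the LMIs everywhere.

\begin{proposition}\label{p:main}
Under Assumption~\ref{a:sys}, let a certificate of radius $\rho\in(0,\infty]$ be given. Let $H\subseteq\X$ be a closed subgroup of dimension $r$ with $\M(hx)=\M(x)$ for all $h\in H$, and suppose that $\X^*$ or $H$ is compact. (The trivial subgroup always qualifies.) For every $\eps>0$ there is a controller with
\[
N=2q-r+1
\]
modes and the following property. Put $\E_0=\E(x(0),x^*(0))$. If
\begin{equation}\label{e:tube}
(1+\eps)\max\{\E_0,\ \mu\bar w^2/(2\lambda)\}<\rho^2,
\end{equation}
then the closed-loop solution exists as long as the nominal one, is unique given the initial mode, switches finitely often on compact time intervals, and satisfies
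\begin{multline}\label{e:main}
\max\big\{\|z(t)-z^*(t)\|^2,\ 2\alpha\lambda\,\E(x(t),x^*(t))\big\}\\
\le(1+\eps)\Big(\alpha\mu\,\bar w_t^2
+2\alpha\lambda\,\E_0\,e^{-2\lambda t/(1+\eps)}\Big).
\end{multline}
If $K$ does not depend on $u$, the laws do not depend on $u^*$.
\end{proposition}

For $\rho=\infty$, condition \eqref{e:tube} admits all initial states and all bounded disturbances in $\W$. The gain in \eqref{e:main} is at most $\sqrt{1+\eps}\,\alpha$, and it is at most $\alpha$ if $\mu<\alpha$ and $\eps$ is small.

\begin{proof}
We approximate $\E$ by a minimum of smooth functions, each with its own feedback, so that at most $N$ are nearly minimal at any point. We then assign these possibly infinitely many feedbacks to $N$ modes.

Put $b=(1+\eps)^{1/4}$. The group $H$ acts on $\X\times\X$ by simultaneous left translation. The action is free, proper and isometric, so the quotient $\widehat Y$ is a complete Riemannian manifold of dimension $N-1$. Let $\pi$ be the projection and $\dist$ the distance on $\widehat Y$. Let $Y=\pi(P)$, and let $\Delta$ be the image of the diagonal. We identify functions on $Y$ with $H$-invariant functions on $P$, such as $\E$. Closures are taken in $Y$. Since $\X^*$ or $H$ is compact, the pairs $(x,x^*)$ with $x^*\in\X^*$ that lie over a compact subset of $Y$ form a compact set.

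\emph{Step 1: patches.}
A patch consists of an open set $\Omega\subseteq Y$, a smooth function $V\ge\E$ on $\Omega$, and a smooth feedback $\kappa(x,x^*,u^*)$ over $\Omega$. Define
\begin{align*}
\Phi_1={}&\sup_{w\in\W}\Big[dV\big(F(x,u^*+\kappa,w),F(x^*,u^*,w^*)\big)\\
&\qquad\quad-\mu\|w-w^*\|^2\Big]+2\lambda V/b,\\
\Phi_2={}&\|g(x,u^*+\kappa)-g(x^*,u^*)\|^2-2\alpha\lambda bV.
\end{align*}
The patch is \emph{admissible} if $\Phi_1,\Phi_2\le0$ over $\Omega$ for all nominal data. The bracket has the form $\ell_0+\ell_1^\top(w-w^*)-\mu\|w-w^*\|^2$, whose supremum is
\[
\ell_0+\frac{\|\ell_1\|^2}{4\mu}
-\mu\inf_{w\in\W}\Big\|w-w^*-\frac{\ell_1}{2\mu}\Big\|^2 .
\]
Hence $\Phi_1$ and $\Phi_2$ are continuous functions of $x$, the nominal data and the values of $V,dV,\kappa$, even when $\W$ is unbounded.

Suppose that $V$ is the energy of a smooth family of paths from $x^*$ to $x$, and that $\kappa=\nu(1)-u^*$ for their lifts. Consider a pair in $P$, with $x^*\in\X^*$, whose path is a minimizing geodesic $\gamma$. Write $\gamma'=S\vartheta$ and $\tilde w=w-w^*$, and put
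\[
Z(s)=F(\gamma(s),\nu(s),w^*+s\tilde w).
\]
Let $(\cdot,\cdot)$ and $\nabla$ be the inner product and connection of $\M$. The first variation formula and $\nabla_s\gamma'=0$ give
\[
dV(Z(1),Z(0))=2(\gamma',Z)\big|_0^1=\int_0^12(\gamma',\nabla_sZ)\,ds.
\]
Here $\nabla_sZ=\nabla_{\gamma'}F+BK\vartheta+B_w\tilde w$, with the inputs of $F$ frozen. Moreover, $2(\gamma',\nabla_{\gamma'}F)$ is the Lie derivative of the metric along $F$, evaluated on $\gamma'$. The integrand therefore equals
\[
\vartheta^\top\big(\dot\M+\langle\M\mathcal A\rangle\big)\vartheta
+2\vartheta^\top\M E_w\tilde w .
\]
By \eqref{e:R1} and convexity of $\W$, this is at most $-2\lambda\vartheta^\top\M\vartheta+\mu\|\tilde w\|^2$. Also, \eqref{e:R2} gives
\[
\|g(x,\nu(1))-g(x^*,u^*)\|^2\le\int_0^1\|\mathcal C\vartheta\|^2ds\le2\alpha\lambda\E.
\]
At such a pair we thus have
\begin{equation}\label{e:slack}
\Phi_1\le-2\lambda(1-1/b)\E,\qquad\Phi_2\le-2\alpha\lambda(b-1)\E .
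\end{equation}

\emph{Step 2: patches away from the diagonal.}
Let $\gamma$ be a minimizing geodesic with $y_\gamma:=\pi(\gamma(1),\gamma(0))\in Y\setminus\Delta$. Let $y=\pi(x,x^*)$ be close to $y_\gamma$. Lift the short geodesic from $y$ to $y_\gamma$ horizontally to $\X\times\X$, starting at $(x,x^*)$. It ends at $(h\gamma(1),h\gamma(0))$ for a unique $h\in H$. Using the group exponential, set
\begin{gather*}
c(s)=h\gamma(s)\exp\big((1-s)\xi_0+s\xi_1\big),\\
\xi_0=\log\big((h\gamma(0))^{-1}x^*\big),\quad
\xi_1=\log\big((h\gamma(1))^{-1}x\big).
\end{gather*}
This path joins $x^*$ to $x$. It is $H$-equivariant in $(x,x^*)$, jointly smooth in $(\gamma,x,x^*)$, and equal to $h\gamma$ when $y=y_\gamma$. Define
\[
V_\gamma=\E(c)+\dist(y,y_\gamma)^2,\qquad\kappa_\gamma=\nu(1)-u^*,
\]
where $\nu$ is the lift \eqref{e:lift} of $c$. The added square and its differential vanish at $y_\gamma$, so \eqref{e:slack} holds there.

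For every compact subset of $Y\setminus\Delta$ there is a radius with the following property. For all $\gamma$ with $y_\gamma$ in that subset, the patch is defined and smooth, with $\Phi_1,\Phi_2<0$, on the closed ball of that radius about $y_\gamma$. Indeed, $c$ and $V_\gamma$ are smooth on a uniform ball because the injectivity radius is locally bounded below. Suppose that existence of the lift or one of the inequalities failed along a sequence with $\dist(y,y_\gamma)\to0$. Replace each $\gamma$ by $h\gamma$, which does not change the patch. The pairs, the nominal data and the initial velocities of the geodesics then lie in compact sets. A subsequence converges to a minimizing geodesic starting in $\X^*$, with length in $(0,\rho)$. Its lift exists and the bounds in \eqref{e:slack} are negative. Continuous dependence in \eqref{e:lift} now gives a contradiction.

Choose such radii $\theta_0(y)$, locally bounded below on $Y\setminus\Delta$, and let $\theta_0=0$ elsewhere in $\widehat Y$. The function
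\[
\theta(y)=\inf_{y'}\big[\theta_0(y')+\tfrac12\dist(y,y')\big]\le\theta_0(y)
\]
is $\frac12$-Lipschitz and is positive exactly on $Y\setminus\Delta$. Let $\Omega_\gamma$ and $I_\gamma$ be the open balls about $y_\gamma$ of radii $\theta(y_\gamma)$ and $\theta(y_\gamma)/2$. On the closed ball of radius $\theta(y_\gamma)$ we have $\frac12\theta(y_\gamma)\le\theta\le\frac32\theta(y_\gamma)$. Hence this ball lies in $Y\setminus\Delta$, and
\begin{equation}\label{e:shell}
V_\gamma\ge\E+\theta^2/9\quad\text{on }\Omega_\gamma\setminus I_\gamma .
\end{equation}

\emph{Step 3: the patch at the diagonal.}
Near $\Delta$ the minimizing geodesic is unique and depends smoothly on its ends. Choose open sets with $\Delta\subseteq I_0$ and $\overline I_0\subseteq\Omega_0$ such that this remains true near $\overline\Omega_0$. Let $\kappa_0=\nu(1)-u^*$ for the lift of that geodesic. Then $(\E,\kappa_0)$ satisfies \eqref{e:slack} on $\overline\Omega_0$.

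Take a smooth $\varphi\ge0$ on $Y$ that vanishes near $\Delta$, is positive on $Y\setminus I_0$, satisfies
\[
\varphi\le\theta^2/10,\qquad\varphi\le(b-1)\E/2,
\]
and makes $(\Omega_0,V_0,\kappa_0)$ admissible, where $V_0=\E+\varphi$. Such a function exists. By \eqref{e:slack} and continuity, the two bounds and admissibility hold once $\varphi+|d\varphi|$ is below a certain positive continuous function on $Y\setminus\Delta$. A locally finite sum of bump functions with small enough coefficients achieves this.

\emph{Step 4: a family with few ties.}
For each point of $Y\setminus I_0$, choose a geodesic $\gamma$ with $y_\gamma$ equal to that point. Choose $\bar c\in(0,\varphi(y_\gamma)/2)$ so small that adding any constant in $[0,\bar c]$ to $V_\gamma$ keeps the patch admissible. The set $\{V_\gamma+\bar c<\E+\varphi/2\}$ is a neighborhood of $y_\gamma$. Write $Y\setminus I_0$ as a locally finite union of compact sets, and cover each by finitely many of these neighborhoods with centers in it. Label the selected patches by $j=1,2,\dots$, and call their centers $y_j$.

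The sets $\Omega_j$ are locally finite in $Y$. If $y\in\Omega_j$ with $j\ge1$, then $\dist(y,y_j)\le2\theta(y)$ and $\dist(y_j,\widehat Y\setminus Y)\ge\frac23\dist(y,\widehat Y\setminus Y)$. So the balls that meet a given compact subset of $Y$ have their centers in another compact subset, which contains finitely many centers.

Let $V_j=V_{\gamma_j}+c_j$ for $j\ge1$, with $c_j$ independent and uniform on $[0,\bar c_j]$, and put $c_0=0$. Suppose that the functions with labels $j_0<\dots<j_N$ agree at some point. Then $(c_{j_i}-c_{j_0})_{i=1}^N$ lies in the image of a fixed smooth map from an open subset of $Y$ to $\R^N$. This image has measure zero because $\dim Y=N-1$, while the random vector has a density. There are countably many sets of labels. We can therefore fix the $c_j$ so that at most $N$ of the $V_j$ agree at any point.

Let $W(y)=\min\{V_j(y):y\in\Omega_j\}$. Then $W\le\E+\varphi$ on $Y$, and $W<\E+\varphi/2$ outside $I_0$. With \eqref{e:shell}, this gives
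\begin{equation}\label{e:margin}
V_j-W\ge
\begin{cases}\theta^2/90,&j\ge1,\\ \varphi/2,&j=0,\end{cases}
\quad\text{on }\Omega_j\setminus I_j .
\end{equation}
Both bounds are continuous and positive on $\overline\Omega_j\setminus I_j$. The function $W$ is upper semicontinuous because the $\Omega_j$ are open. By \eqref{e:margin}, it is also the minimum of the restrictions of the $V_j$ to the locally finite closed sets $\overline I_j$, so it is lower semicontinuous.

Fix $y_\circ\in Y$. By continuity, local finiteness and \eqref{e:margin}, the labels that do not attain $W(y_\circ)$ have $V_j-W$ bounded below by a positive constant near $y_\circ$, wherever $V_j$ is defined. At most $N$ labels attain it. Each of these has $y_\circ\in I_j$ and satisfies $V_j\le b\E$ near $y_\circ$. For $j=0$ this inequality holds on all of $\Omega_0$, and for $j\ge1$ it follows from $W(y_\circ)<b\E(y_\circ)$.

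A partition of unity thus gives a continuous $\tau>0$ on $Y$ such that, at every $y$, at most $N$ labels satisfy $V_j-W<3N\tau$, and each of these has $y\in I_j$ and $V_j(y)\le b\E(y)$. Define
\[
a_j=\min\{(V_j-W)/\tau,\ 3N\}\quad\text{on }\Omega_j,
\]
and $a_j=3N$ elsewhere. It is continuous on $Y$, since it equals $3N$ outside $I_j$. At every point:
\begin{itemize}
\item[(i)] some $a_j$ is zero, and at most $N$ are less than $3N$;
\item[(ii)] if $a_j<3N$, the point is in $\Omega_j$ and $\E\le V_j\le b\E$;
\item[(iii)] if $a_{j'}<a_j<3N$, then $V_{j'}<V_j$.
\end{itemize}

\emph{Step 5: assigning labels to modes.}
For $1\le i\le N$, let $m_{j,i}(y)$ be the $i$th smallest entry of the list consisting of $a_0(y),\dots,a_{j-1}(y)$ and $N$ copies of $3N$. Let $m_{j,0}=0$. These functions are continuous. Put
\begin{align*}
O_{j,i}&=\{a_j<1,\ m_{j,i-1}<3i-2,\ m_{j,i}>3i-1\},\\
G_{j,i}&=\{a_j\le\tfrac12,\ m_{j,i-1}\le3i-3,\ m_{j,i}\ge3i\}.
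\end{align*}
The first set is open, and the second is a closed subset of it. They have two further properties.

First, if $a_j(y)\le\frac12$, then $y\in G_{j,i}$ for some $i$. Indeed, (i) gives $m_{j,N}(y)=3N$, and the least $i\ge1$ with $m_{j,i}(y)\ge3i$ works.

Second, for fixed $i$ the sets $\overline O_{j,i}$ are pairwise disjoint. On $\overline O_{j,i}$, the label $j$ and $i-1$ earlier labels have values at most $3i-2$. So $m_{j',i}\le3i-2$ for all $j'>j$, whereas $m_{j',i}\ge3i-1$ on $\overline O_{j',i}$.

Let $O_i=\bigcup_jO_{j,i}$ and $G_i=\bigcup_jG_{j,i}$. By local finiteness and (i), the $G_i$ are closed and cover $Y$. For fixed $i$, the sets $\overline O_{j,i}\subseteq\Omega_j$ are disjoint and locally finite. Smooth cutoffs therefore give one law $k_i=\sum_j\chi_{j,i}\kappa_j$ that equals $\kappa_j$ over $\overline O_{j,i}$ for every $j$. It vanishes on the diagonal, which only $\Omega_0$ meets. It is independent of $u^*$ if $K$ is independent of $u$.

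A point $y\in\partial O_i$ lies in exactly one $\overline O_{j,i}$. If $a_j(y)\le\frac12$, let $j^+=j$. Otherwise let $j^+$ be the least label with $a_{j^+}(y)=0$. The new mode is the least $i^+$ with $y\in G_{j^+,i^+}$. Pulling the sets back by $\pi$ defines an $N$-mode controller.

\emph{Step 6: the closed loop.}
In mode $i$, the point $y(t)=\pi(x(t),x^*(t))$ lies in a unique $O_{j,i}$, and its label $j$ is constant until the next switch. Let $V(t)=V_j(y(t))$. At a switch, either the label is unchanged or $V$ decreases, by (iii). Between switches, admissibility gives
\begin{equation}\label{e:diss}
\begin{aligned}
\dot V&\le-2\lambda V/b+\mu\|w-w^*\|^2\quad\text{a.e.},\\
\|z-z^*\|^2&\le2\alpha\lambda bV .
\end{aligned}
\end{equation}
By (ii) and the comparison lemma,
\begin{equation}\label{e:comp}
\E\le V\le b\E_0e^{-2\lambda t/b}
+\frac{b\mu\bar w_t^2}{2\lambda}\big(1-e^{-2\lambda t/b}\big).
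\end{equation}
This yields \eqref{e:main} for as long as the solution is defined.

Each mode gives a locally Lipschitz differential equation in $x$. By \eqref{e:tube} and \eqref{e:comp}, on a compact time interval the pair $(x,x^*)$ stays in a compact subset of $P$, so $y$ has bounded speed. Over that subset, $G_i$ is at a positive distance from the complement of $O_i$. The times between switches are thus bounded below, and the solution extends uniquely over the whole interval.
\end{proof}

\begin{corollary}\label{c:all}
(a) If $K$ is integrable, the single law $u=u^*+k(x,x^*)$ satisfies Proposition~\ref{p:main} with $\eps=0$.

(b) Suppose that $K$ is independent of $u$ and that \eqref{e:R1}--\eqref{e:R2} hold for all $x,x^*,u,w$. For every $\eps>0$ there is a causal controller satisfying \eqref{e:main} for all nominal trajectories, initial states and disturbances. It has universal gain bound $\sqrt{(1+\eps)\alpha\mu}$. It runs one $N$-mode controller at a time, selected by the size of the past nominal data.
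\end{corollary}

\begin{proof}
(a) Every lift ends at $u^*+k(x,x^*)$, so all $\kappa_j$ equal $k$. The closed loop is independent of $\eps$, and we let $\eps\to0$.

(b) Exhaust $\X\times\R^m\times\R^p$ by increasing compact product sets, indexed by $n$. Build a controller for the $n$th set with a constant $b_n>1$ in place of $b$, where $\prod_nb_n\le b$. Use the least $n$ whose set contains all nominal data so far. This index changes finitely often on compact time intervals. When controller $n$ starts, (ii) gives $V^+\le b_n\E\le b_nV$. Since \eqref{e:diss} still holds,
\[
V(t)\le b\big(\E_0e^{-2\lambda t/b}+b\mu\bar w_t^2/(2\lambda)\big),
\]
and \eqref{e:main} follows from $b^3\le1+\eps$.
\end{proof}

\textit{Remark:} Applying (a) on each finite horizon recovers \cite[Prop.~1]{Lo} for smooth $\M$ and $k$.

\subsection{Lower bounds on the number of feedback laws}

The first statement is the obstruction of \cite{BB}, adapted to tracking.

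\begin{proposition}\label{p:one}
Suppose that a certificate of radius $\rho$ has integrable $K$, and that some nominal trajectory as in Assumption~\ref{a:sys} exists for all $t\ge0$. Then every compact subset of $\{x:d(x,x^*(0))<\rho\}$ can be contracted to a point in $\X$. If $\rho=\infty$, then $\X$ is contractible.
\end{proposition}

\begin{proof}
Take $w=w^*$. By Corollary~\ref{c:all}(a), $d(x(t),x^*(t))\to0$ uniformly over initial states in the compact set. The homotopy $x(0)\mapsto x^*(0)x^*(t)^{-1}x(t)$ starts at the inclusion and eventually takes values in a coordinate ball about $x^*(0)$. If $\rho=\infty$, all homotopy groups of $\X$ vanish, and Whitehead's theorem applies.
\end{proof}

In the next two results the laws need only be continuous. The rule that selects one of them at each time is arbitrary and may use any memory.

\begin{proposition}\label{p:sharp}
Let $q\ge4$ and $0\le r\le q$. There are a smooth system on $\T^q$, a certificate of infinite radius whose metric is invariant under an $r$-dimensional subtorus, and $\eps>0$, such that no selection among $2q-r$ continuous laws \eqref{e:ctrl} achieves \eqref{e:main}.
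\end{proposition}

\begin{proof}
Put $n=2q-r$. Take $\dot x=u+w$, $\X^*=\T^q$, $\U=\W^*=\{0\}$, and let $\W$ be the unit ball. With indices modulo $q$, set
\[
\M=I+\delta Q,\qquad
Q(x)=\sum_{j=1}^{q-r}\cos x_j\,\langle e_{j+1}e_{j+2}^\top\rangle .
\]
This metric is invariant under translation of the last $r$ coordinates. Let $K=-I$, $\lambda=\frac12$ and $\mu=\alpha=2$. For small $\delta$, lifts of minimizing geodesics are uniformly bounded, so $\dot\M=O(\delta)$ along them. At $\delta=0$ the matrix in \eqref{e:R1} is $\left[\begin{smallmatrix}-I&I\\I&-2I\end{smallmatrix}\right]\prec0$. Hence \eqref{e:R1} holds for small $\delta>0$.

\emph{Competing geodesics.}
Let $\tilde d$ be the distance of the lifted metric on $\R^q$. Uniformly in $x^*$ and for bounded $e\in\R^q$,
\begin{multline}\label{e:exp}
\tilde d(x^*+e,x^*)^2=\|e\|^2\\
+\delta\int_0^1e^\top Q(x^*+se)e\,ds+O(\delta^{3/2}).
\end{multline}
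The straight segment gives the upper bound. For the lower bound, a minimizer $c$ satisfies $\int\|c'-e\|^2=\int\|c'\|^2-\|e\|^2=O(\delta)$. So $\int c'^\top Q(c)c'$ differs from its value on the segment by $O(\sqrt\delta)$.

For $\xi=(v,\zeta)\in\R^q\times\R^{q-r}$ in the closed unit ball $\mathbb B\subset\R^n$, let $x^*_j=-\arcsin(\zeta_j/2)$ for $j\le q-r$ and $x^*_j=0$ otherwise. Let $x$ be the class of $x^*+\pi\mathbf1+\delta v$ in $\T^q$. Its representatives are $x^\sigma=x^*+\pi\sigma+\delta v$, where $\sigma$ has odd integer entries. Those with $\sigma\notin\{\pm1\}^q$ are farther from $x^*$ than the nearest one by a fixed amount. For $\sigma\in\{\pm1\}^q$ we have
\[
\int_0^1\cos(x_j^*+s\pi\sigma_j)\,ds=-\tfrac2\pi\sigma_j\sin x_j^*,
\]
so \eqref{e:exp} becomes
\begin{gather}
\tilde d(x^\sigma,x^*)^2=q\pi^2+2\pi\delta\,p_\sigma^\top\xi+O(\delta^{3/2}),\label{e:walsh}\\
p_\sigma=\big(\sigma,\ (\sigma_j\sigma_{j+1}\sigma_{j+2})_{j\le q-r}\big)\in\R^n.\nonumber
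\end{gather}
Since $q\ge4$, the coordinates of $p_\sigma$ are distinct nonconstant monomials in the signs. For uniformly random $\sigma$, the number $p_\sigma^\top\xi$ thus has mean zero and variance $\|\xi\|^2$. By compactness there is $c_*>0$ with $\min_\sigma p_\sigma^\top\xi\le-2c_*$ on $\partial\mathbb B$. Fix $\delta$ so small that the remainder in \eqref{e:walsh} is at most $\pi\delta c_*/2$ in absolute value.

\emph{The output.}
The function $\Gamma_0(x,u)=\tilde d(x,x+u)$ is Lipschitz on $\T^q\times\R^q$. Its slope in a direction $(e,-e)$ is at most $(e^\top\M(x)e)^{1/2}$. Given a small $\eta>0$, mollify $(1-\eta)\Gamma_0$ at a small enough scale. This gives a smooth $\Gamma$ with the same slope bound and $|\Gamma-(1-\eta)\Gamma_0|\le\eta$. Let $\eps=\eta$ and
\[
g(x,u)=\sqrt2\,\Big(\Gamma(x,u),\ \big(\eta^{-1}e^{\ii(x_j+u_j)}\big)_{j\le q}\Big).
\]
The exponentials are constant along $\delta u=-\delta x$, so \eqref{e:R2} holds.

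\emph{Counting laws.}
Suppose that laws $k_1,\dots,k_n$ achieve \eqref{e:main}. At $t=0$, with $w=0$, each pair $(x,x^*)$ has a value $u=k_i(x,x^*,0)$ such that
\[
\|g(x,u)-g(x^*,0)\|^2\le2(1+\eta)\,d(x,x^*)^2 .
\]
The exponential components force $\|x^\sigma+u-x^*\|=O(\eta)$ for some representative $x^\sigma$. The first component then forces $\tilde d(x^\sigma,x^*)\le d(x,x^*)+O(\eta)$. These constants do not depend on the laws. By \eqref{e:walsh}, for small $\eta$ the relatively open sets
\begin{multline*}
U_\sigma=\big\{\xi\in\mathbb B:\ p_\sigma^\top\xi<\min_{\sigma'}p_{\sigma'}^\top\xi+c_*,\\
\min_i\|k_i(x,x^*,0)+\pi\sigma+\delta v\|<1\big\},
\end{multline*}
with $\sigma\in\{\pm1\}^q$, cover $\mathbb B$. One value $k_i$ meets the second condition for at most one $\sigma$. So each $\xi$ lies in at most $n$ of these sets.

Take a subordinate partition of unity $\psi_\sigma$ and let $\Psi=\sum_\sigma\psi_\sigma p_\sigma$. The image of $\Psi$ lies in finitely many convex hulls of at most $n$ points, so it has measure zero in $\R^n$. However, $\Psi(\xi)^\top\xi<-c_*$ on $\partial\mathbb B$. For every $y$ with $\|y\|<c_*$, the field $\Psi-y$ then points inward on $\partial\mathbb B$ and has a zero by Brouwer's theorem. The image therefore contains a ball, which is a contradiction.
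\end{proof}

Proposition~\ref{p:sharp} uses the transient term of \eqref{e:main}. Removing one law can also destroy the gain itself, from zero initial error.

\begin{proposition}\label{p:inf}
For $q\ge1$, consider $\dot x=u+w$ on $\T^q$ with
\[
z=\big(e^{\ii x_j},\ u_j,\ u_je^{\ii(x_j+u_j)}\big)_{j\le q},
\]
and laws of the form $u=u^*+k_i(x,x^*)$. For every $\eps>0$, a $(q+1)$-mode controller has universal gain bound $\sqrt{3(1+\eps)}$. No selection among $q$ continuous laws has a finite universal gain bound.
\end{proposition}

\begin{proof}
The choice $\M=I$, $K=-I$, $\lambda=\frac12$, $\mu=1$, $\alpha=3$ satisfies the LMIs everywhere, with $\mathcal C^\top\mathcal C=3I$. Apply Proposition~\ref{p:main} with $H=\X^*=\T^q$, $\U=\W^*=\{0\}$ and $\W=\R^q$. The laws and the $V_j$ depend only on $y=x-x^*$, and $\dot y=k_i(y)+w-w^*$. So the first inequality in \eqref{e:diss} holds for all nominal data. The second does too: integrate \eqref{e:R2} along the path defining $\kappa_j$, whose energy is at most $V_j$. This proves the upper bound.

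Now take $q$ continuous laws, bounded in norm by $\bar k$. Let $\phi_i(x)$ be the $i$th component of $k_i(x,0)$. The map $x\mapsto(\pi-\phi_i(x))_{i\le q}$ is continuous and bounded on $\R^q$, so it has a fixed point $x^\circ$. Near $x^\circ$ we have $\cos(x_i+\phi_i(x))\le0$ for all $i$.

For $U,T>0$, take $u^*=U\mathbf1$, $w^*=0$, $x^*(t)=(t-T)U\mathbf1$, $x(0)=x^*(0)$ and $w=x^\circ/T$. Under any selection, $x(T)$ is within $\bar kT$ of $x^\circ$. Fix a small $T$, independently of $U$. If law $i$ is active at time $T$, the third output of coordinate $i$ gives
\[
\|z(T)-z^*(T)\|\ge\big|(U+\phi_i)e^{\ii(x_i+\phi_i)}-U\big|\ge\sqrt2\,U-\bar k .
\]
This is unbounded in $U$, while $\bar w$ is fixed and $\beta(x(0),x^*(0))=0$.
\end{proof}

\subsection{Online implementation of the switched controller}

The laws and switching sets of Proposition~\ref{p:main} are fixed offline. The next result allows measurement errors. It also allows each law to be replaced by a uniform approximation, such as a neural network.

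\begin{corollary}\label{c:noise}
Fix the controller of Proposition~\ref{p:main} and a compact set $P_0\subset P$. There are $\eta_0,L>0$ with the following property. Suppose that the controller receives a continuous estimate $\hat x(t)$ with $d(\hat x,x)\le\eta\le\eta_0$, and that the applied input differs from the computed one by at most $\eta$. Then, as long as $(x,x^*)$ stays in $P_0$, \eqref{e:main} holds with $L\eta^2$ added to its right side.
\end{corollary}

\begin{proof}
The label $j$ is now determined by $\hat y=\pi(\hat x,x^*)$, and $a_j(\hat y)\le1$. Finitely many labels occur near $P_0$, so $|a_j(\hat y)-a_j(y)|\le\frac14$ for small $\eta_0$. Thus (ii) applies at $y$. At a change of label, $a_{j^+}(y)\le\frac14<a_j(y)$, so $V=V_j(y)$ still decreases.

Both $y$ and $\hat y$ lie in a fixed compact subset of $\{a_j\le2\}\subseteq\Omega_j$. There $\kappa_j$ is Lipschitz, and $|dV_j|=O(\sqrt{V_j})$ because $V_j$ is smooth and nonnegative. The errors therefore add $O(\eta\sqrt V)$ to $\dot V$ and $O(\eta)$ to $\|z-z^*\|$. By Young's inequality, \eqref{e:diss} holds with $b^2$ in place of $b$ and with $O(\eta^2)$ added to both right sides. The comparison lemma and $b^4=1+\eps$ finish the proof.
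\end{proof}

\section{Case Study: A Quadrotor Example}

The rate-controlled quadrotor of \cite{Lo} is
\[
\dot p=v,\quad\dot v=g_I+f_tn+f_d,\quad\dot R=R(\omega+\omega_d)^\wedge,
\]
where $n=Re_3$, $g_I$ is gravity, $\omega^\wedge$ is the matrix of $\omega\times\cdot$, and forces are per unit mass. The input is $u=(f_t,\omega)$ and the disturbance is $w=(f_d,\omega_d)$. We give $\R^6\times SO(3)$ the group law of $SE_2(3)$ \cite{BaBo},
\[
(p,v,R)(p',v',R')=(p+Rp',\,v+Rv',\,RR').
\]

\begin{proposition}\label{p:quad}
Let $z=p$, $\W=\{w:\|\omega_d\|\le1\}$ and $\W^*=\{0\}$. Let $\X^*$ and $\U\subset\{f_t\ge8\}$ be compact. There is a left-invariant certificate of radius $4$ with $\lambda=\frac3{16}$, $\mu=\frac{32}9$ and $\alpha=\frac{32}3$. Consequently, a $10$-mode controller achieves
\[
\|p(t)-p^*(t)\|^2\le6.2^2\,\bar w_t^2+4.04\,\E_0\,e^{-0.37t}
\]
whenever $\bar w\le1$ and $\E_0\le15$. If the initial position and velocity errors vanish, every initial attitude is allowed.
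\end{proposition}

\begin{proof}
Write $\delta R=\phi^\wedge R$. The variational equations are
\begin{gather*}
\delta\dot p=\delta v,\qquad\dot\phi=R(\delta\omega+\delta\omega_d),\\
\delta\dot v=n\,\delta f_t+f_t\,\phi\times n+\delta f_d .
\end{gather*}
Introduce the backstepping variables
\[
a=\tfrac12\delta p,\qquad s=\delta v+a,\qquad\xi=\phi+\tfrac14n\times s,
\]
and the metric $V=\|a\|^2+\|s\|^2+\|\xi\|^2$. It is constant in the left-invariant coordinates $(R^\top\delta p,R^\top\delta v,R^\top\phi)$. Put
\begin{align*}
J&=nn^\top+\tfrac14f_t(I-nn^\top),\\
\psi&=\tfrac12(s-a)-Js+f_t\,\xi\times n,
\end{align*}
and define $K$ by $\delta f_t=-n^\top s$ and
\[
R\,\delta\omega=-\tfrac12\xi-f_t\,n\times s
-\tfrac14\big[((R\omega)\times n)\times s+n\times\psi\big].
\]
Lifts exist, since $f_t$ is given by a quadrature and $\omega$ then solves a linear equation. Along a path of length less than $4$, the thrust changes by less than $4$. Hence $f_t\ge4$ and $J\succeq I$.

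Substitution gives $\dot a=\frac12(s-a)$, $\dot s=\psi+\delta f_d$ and
\begin{multline*}
\dot\xi=-\tfrac12\xi-f_t\,n\times s+R\,\delta\omega_d\\
+\tfrac14\big[((R\omega_d)\times n)\times s+n\times\delta f_d\big].
\end{multline*}
The terms $f_ts^\top(\xi\times n)$ and $-f_t\xi^\top(n\times s)$ cancel in $\dot V$, leaving
\begin{multline*}
\tfrac12\dot V\le-\tfrac12V+\tfrac14\|s\|\|\xi\|\\
+(s+\tfrac14\xi\times n)^\top\delta f_d+\xi^\top R\,\delta\omega_d .
\end{multline*}
We have $\|s\|\|\xi\|\le V/2$ and $\|s+\frac14\xi\times n\|^2+\|\xi\|^2\le\frac43V$. Therefore
\[
\dot V\le-\tfrac34V+2\sqrt{\tfrac43V}\,\|\delta w\|
\le-\tfrac38V+\tfrac{32}9\|\delta w\|^2,
\]
which is \eqref{e:R1}. The bound $\|\delta p\|^2\le4V$ is \eqref{e:R2}.

Apply Proposition~\ref{p:main} with $q=r=9$ and $\eps=0.01$. Condition \eqref{e:tube} holds because $\mu/(2\lambda)=256/27<15$, and $1.01\,\alpha\mu<6.2^2$. Finally, $V=\|\phi\|^2$ on paths with constant $p$ and $v$, so a pure attitude error has $\E_0\le\pi^2<15$.
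\end{proof}

A ball of radius $4$ contains a copy of $SO(3)$, which cannot be contracted in $\X$. If the nominal data include a hover, Proposition~\ref{p:one} shows that no integrable $K$ gives a certificate with this metric and radius. Since our $K$ is bounded along the lifts, the weighted position and input output of \cite{Lo} is also covered, with some finite $\alpha$. The value $6.2$ is not optimized. It is not comparable with the gain reported in \cite{Lo}, which concerns a different output and comes from training on samples.

\section{Conclusion}

The RCCM inequalities give a realizable $\mathcal L_\infty$ gain bound on every connected Lie group, without integrability of the differential feedback. For compact nominal data, the cost is an arbitrarily small loss and $2q-r+1$ modes. For $q\ge4$ this number is optimal for the full estimate in the worst case. The construction gives no bound on the complexity of each law or on the size of the hysteresis margin. We also leave open whether fewer modes suffice when the output is affine in the input.

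\end{document}
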